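# Unknown Corruption Costs No More than Misspecification: Contextual Bandits, Knapsacks, and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the price of unknown, non-anticipating corruption for an arbitrary class of $N$ decision-making models. Suppose that a fixed misspecification of known size $\epsilon$ can be handled over $n$ rounds with regret $A\sqrt n+\gamma\epsilon n$. Then, for any fixed $\eta>0$, one algorithm has regret $\widetilde O(A\sqrt{T\log N})+(1+\eta)\gamma C$ against every adaptive adversary of unknown total corruption $C$. The converse is immediate, so the two problems have the same optimal coefficient when the clean term may grow by $\widetilde O(\sqrt{\log N})$. The result extends to nonlinear dependence on $\epsilon$. It also covers knapsack constraints under joint reward and consumption corruption, with no coverage condition. For model-free reinforcement learning with Bellman–eluder dimension $d$, a separate algorithm attains $\sqrt T$ regret plus a corruption term of the optimal order $\sqrt d\,C$, assuming only realizability. This answers a question of Wei, Dann and Zimmert (2022). Finally, the general theorem fails without a bound on $N$, and it has no polynomial-time version if one-way functions exist.

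## 1 Introduction

Corruption-robust learning asks for regret equal to the clean regret plus a term linear in the total corruption $C$, without knowledge of $C$. Wang et al. (2026) pursue this goal for sparse linear contextual bandits with knapsacks (CBwK). They obtain $\widetilde O(T^{2/3}+CT^{1/3})$ under a population design condition, and $\widetilde O(\sqrt T+C)$ under conditions on the algorithm's own trajectory. They leave open whether those conditions can be weakened and whether the rates are optimal.

The same questions recur for every model class, and one lower bound is always available. An adversary can spend $C/T$ on each round and present a fixed, slightly wrong model. Corruption is therefore at least as costly as misspecification of size $C/T$. But the adversary can also concentrate its budget, react to the learner, and conceal how much it has. These powers turn the additive misspecification term of many standard algorithms into $\sqrt{CT}$ (Wei et al. 2022).

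We show that an optimal learner loses nothing to these powers in the corruption term. To find the price of unknown corruption for a model class, it suffices to study one context, one fixed environment, and a known error level.

**Table 1.** Regret under corruption $C$.

| Problem | Earlier bound | This paper |
|---|---|---|
| Any $N$ models with misspecified regret $A\sqrt n+\gamma\epsilon n$ | Class by class | $A\sqrt{T\log N}+(1+\eta)\gamma C$ |
| Sparse linear CBwK | $T^{2/3}+CT^{1/3}$, or $\sqrt T+C$ under trajectory conditions | $K\sqrt{msT}+C$, no coverage |
| Contextual bandits, eluder dimension $d$ | $\sqrt{dT\log N}+dC$ | $\sqrt{dT\log N}+\sqrt d\,C$, also with knapsacks |
| Bellman–eluder dimension $d$, $N$ value functions | $\sqrt{(1+C)T}$, with Bellman completeness | $d\log N\sqrt T+\sqrt d\,C$, realizability only |

*Logarithmic factors, the episode length, and the price scale are suppressed. The earlier bounds are from Wang et al. (2026), Ye et al. (2023), and Wei et al. (2022); the first and last show only $T$ and $C$.*

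### 1.1 Main Contributions

**1. Corruption and misspecification have the same price.** Theorem 1 transfers any concave misspecification curve to unknown adaptive corruption, up to a factor $1+\eta$. One randomized rule serves all corruption levels.

**2. Resource constraints without coverage.** Theorem 2 gives the corresponding CBwK guarantee for any finite or finitely covered class of reward and consumption models. Observed budgets hold on every realization.

**3. Optimal additive corruption in model-free reinforcement learning.** Wei et al. (2022) ask whether $\sqrt T+C$ regret is possible under low Bellman–eluder dimension. Theorem 3 attains it, drops Bellman completeness, and has the optimal power of $d$ in front of $C$.

**4. Limits of the equivalence.** Theorem 4 gives a very large class on which misspecification is harmless but corruption forces regret $\widetilde\Omega(\sqrt{CT})$. Thus no black-box conversion of algorithms can replace Theorem 1.

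**Relation to closest work.** Liu et al. (2024) show that the two prices agree for linear bandits with a fixed action set. Wei et al. (2022) remove the need to know $C$, given an algorithm that is already robust to a known budget. Foster et al. (2022) and Chen and Rakhlin (2025) characterize general problems in which the adversary obeys a constraint on every round. Here the adversary has a cumulative and unknown budget, and the class is arbitrary.

### 1.2 Related Work

**Contextual bandits with knapsacks.** The knapsack model is due to Badanidiyuru et al. (2018). Our price update and stopping argument are the standard ones of Agrawal and Devanur (2016) and Immorlica et al. (2022), in the corrupted form given by Wang et al. (2026).

**Corruption-robust learning.** Lykouris et al. (2018) and Gupta et al. (2019) introduced the use of rare, randomly timed exploration against this adversary. He et al. (2022) and Ye et al. (2023) use weighted regression and obtain coefficients linear in the dimension. If the adversary sees the current action, additive bounds for unknown $C$ are impossible (Bogunovic et al. 2021).

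**Decision–estimation methods.** Our tools come from the theory of the decision–estimation coefficient (Foster et al. 2021). Stopped simulation on a reference model, and mixing across scales, follow ideas of Foster, Golowich and Han (2023). The per-round game is a form of exploration by optimization (Lattimore and György 2021, Xu and Zeevi 2023). What we add is a design that charges corruption linearly at all scales at once. Section 5 combines Bellman-error elimination (Jiang et al. 2017), coarse-to-fine testing (Dong et al. 2020), and the reweighting method of Clarkson (1995).

## 2 Model, Feedback, and Benchmark

### 2.1 Interaction and Feedback

There is a finite decision set $\Pi$, a finite observation set $\mathcal O$, and an arbitrary context set. An *environment* $P$ assigns a law $P(\cdot\mid\pi)$ on $\mathcal O$ to each decision. A known function of the context, decision, and observation gives a payoff in $[0,1]$. Its mean is $f_P(x,\pi)$, extended linearly to distributions on $\Pi$.

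The learner has a class $\mathcal H$ of $N\ge2$ *hypotheses*. At each context, hypothesis $h$ specifies a value $v_h(x)\in[0,1]$ and a distance $\operatorname{dist}_h(x,P)\ge0$. The distance is convex and continuous in $P$, and
$$\max_\pi f_P(x,\pi)\le v_h(x)+\operatorname{dist}_h(x,P).\tag{1}$$

**Mean models.** A hypothesis is a mean function $f_h$, with $v_h=\max_\pi f_h$ and $\operatorname{dist}_h=\max_\pi|f_P-f_h|$. The observation is the payoff, randomly rounded to a bit.

**Full models.** A hypothesis is an environment, $v_h$ is its optimal value, and $\operatorname{dist}_h$ is the largest total variation distance over decisions. Decisions may be policies, and observations may be trajectories.

**Timing.** An unknown $h^\star\in\mathcal H$ is fixed. On each of $T\ge2$ rounds, an adversary who knows the past chooses $x_t$ and $P_t$. The learner sees $x_t$, draws $\pi_t$ with fresh randomness, and observes $o_t\sim P_t(\cdot\mid\pi_t)$. The total corruption is $C=\sum_t\operatorname{dist}_{h^\star}(x_t,P_t)$.

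We write $L=\log(eT)$, use $c$ for universal constants, and omit $x$ when it is fixed.

### 2.2 Benchmark and Misspecification

The *shortfall* compares the clean optimum with the payoff collected:
$$\operatorname{Sh}(T)=\mathbb E\sum_{t\le T}\big[v_{h^\star}(x_t)-f_{P_t}(x_t,\pi_t)\big].$$
For mean models and full models, it differs from regret in clean rewards by at most $\mathbb EC$. The sharp factor $1+\eta$ refers to shortfall.

A *rate* is a continuous, concave, strictly increasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(\epsilon)\ge\epsilon$. The main example is $\phi(\epsilon)=\gamma\epsilon$.

**Definition 1 (Tolerance).** Let $A\ge1$ and let $\phi$ be a rate. The problem is *$(A,\phi)$-tolerant* if the following holds for every context $x$, level $\epsilon\ge0$, and horizon $n\le T$. Some algorithm, which may depend on $(x,\epsilon,n)$, has
$$\operatorname{Sh}(n)\le A\sqrt n+n\phi(\epsilon)$$
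for every $h^\star$, whenever $x_t\equiv x$, $P_t\equiv P$, and $\operatorname{dist}_{h^\star}(x,P)\le\epsilon$.

The constant $A$ may depend on $T$, so slower clean rates such as $T^{2/3}$ are included.

### 2.3 Resource Prices and Effective Corruption

For CBwK we use the feedback model of Wang et al. (2026), without linearity. Contexts are i.i.d., and there are finitely many actions, including a null action. An action has clean mean reward $r^0(a,x)$ and clean mean consumption $b^0(a,x)\in[0,1]^m$.

Before the action is drawn, the adversary changes the potential outcomes by $c_t^r(a)$ and $c_t^b(a)$. The learner observes the resulting $(r_t,b_t)\in[0,1]^{m+1}$ for its own action.

Budgets are $B\in(0,T]^m$. Let $V$ be the largest clean expected total reward of a stationary randomized policy that meets the budgets in expectation. The learner knows a scale $Z>0$ with $Z\ge V/\min_iB_i$. Define
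$$\operatorname{Reg}(T)=V-\mathbb E\sum_tr^0(a_t,x_t),\qquad C_Z=\sum_t\max_a\big(|c_t^r(a)|+Z\|c_t^b(a)\|_\infty\big).$$

The learner has $N$ candidate pairs $(r_h,b_h)$ with values in $[0,1]^{m+1}$. One of them is uniformly within $1/T$ of $(r^0,b^0)$. The *priced problem* is the mean model with context $(x,\lambda)$, where $\lambda\ge0$ and $\|\lambda\|_1\le1$, and with
$$f_h=\frac{r_h-Z\lambda^\top b_h+Z}{1+Z}.$$

## 3 Detection and Scale-Free Exploration

Consider a learner whose forecast of the current environment is $\bar P$, and let $\bar v=\max_\pi f_{\bar P}(\pi)$. The forecast need not agree with any hypothesis. Exploration must test the hypotheses that promise more than $\bar v$.

### 3.1 The Detection Interface

For a distribution $q$ on $\Pi$, define the average squared Hellinger distance
$$I_q(P,\bar P)=\sum_\pi q(\pi)\Big(1-\sum_o\sqrt{P(o\mid\pi)\bar P(o\mid\pi)}\Big).$$

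**Condition 1 (Detection).** There are $\alpha\ge1$ and a rate $\psi$ with the following property. For every context, every $\bar P$, and every $\Delta\in[\alpha/\sqrt T,1]$, some distribution $q$ satisfies:

1. $\bar v-f_{\bar P}(q)\le3\Delta$;
2. $I_q(P,\bar P)\ge\Delta^2/\alpha^2$ for all $(h,P)$ with $v_h\ge\bar v+\Delta$ and $\psi(\operatorname{dist}_h(P))\le\Delta$.

This condition concerns only the model class. It does not refer to a trajectory, and tolerance implies it.

**Lemma 1 (Tolerance gives detection).** For $\eta\in(0,1]$, every $(A,\phi)$-tolerant problem satisfies Condition 1 with $\alpha=2^{10}\eta^{-5/2}A$ and $\psi=(1+\eta)\phi$.

### 3.2 One Design for All Corruption Levels

**Lemma 2 (Scale-free design).** Assume Condition 1. Let $\eta\in(0,1]$, $\Delta_0\in[\alpha/\sqrt T,1]$, and $\beta=5\alpha^2/(\eta\Delta_0)$. For every context and every $\bar P$, some distribution $p$ satisfies, for all $(h,P)$,
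$$v_h-f_P(p)\le4L\Delta_0+\beta I_p(P,\bar P)+(1+\eta)\psi(\operatorname{dist}_h(P)).\tag{2}$$

The design runs the test for gap $\Delta$ with probability proportional to $1/\Delta$, so all scales cost the same. A hypothesis with gap $\Delta$ then either yields information or is hidden by corruption large enough to pay for that gap. Appendix A proves both lemmas.

## 4 Robust Learning with Unknown Corruption

### 4.1 Algorithm and Inputs

The inputs are $\mathcal H$, $T$, $\eta\in(0,1]$, and the pair $(\alpha,\psi)$ of Condition 1. Set $\Delta_0=\alpha\sqrt{\log(NT)/(\eta T)}$, and take $\beta$ from Lemma 2. We assume $\Delta_0\le1$, since the bound below is otherwise trivial.

For $i\in[T]$, let $g_i$ be a supporting line of the concave function $(1+\eta)\psi$ at the point where that function equals $i/T$. An *expert* is a pair $e=(h,i)$.

**Algorithm 1.** Start with the uniform distribution $w_1$ on experts. On round $t$:

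1. Observe $x_t$. Consider pairs $(\pi,u)$, where $u$ maps each observation to a strictly positive distribution on experts. Find a finitely supported distribution on such pairs so that, for every $e=(h,i)$ and every $P$,
$$\mathbb E_{(\pi,u)}\Big[v_h-f_P(\pi)-\beta\sum_oP(o\mid\pi)\log\frac{u(e\mid o)}{w_t(e)}\Big]\le5L\Delta_0+g_i(\operatorname{dist}_h(P)).\tag{3}$$
2. Draw $(\pi_t,u_t)$ from it, play $\pi_t$, and observe $o_t$.
3. Set $w_{t+1}=u_t(\cdot\mid o_t)$.

**Lemma 3 (Feasibility).** Under Condition 1, step 1 always has a solution.

**Resource constraints.** For CBwK, run Algorithm 1 on the priced problem with $\eta=1$. Choose $\lambda_t$ by exponential weights on the $m$ resources and one slack coordinate, with gains $(b_t-B/T,\,0)$ and stepsize $\sqrt{\log(m+1)/T}$. Play the null action permanently once some observed remaining budget is below one.

### 4.2 Regret and Resource Guarantees

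**Theorem 1 (Corruption costs the same as misspecification).** Let $\eta\in(0,1]$.

(i) Under Condition 1, Algorithm 1 satisfies, against every adversary,
$$\operatorname{Sh}(T)\le11\alpha L\sqrt{T\log(NT)/\eta}+(1+\eta)\,T\psi(\mathbb EC/T).$$
The same bound holds for the shortfall up to any stopping time.

(ii) If the problem is $(A,\phi)$-tolerant, then an algorithm that is given no information about $C$ satisfies, against every adversary,
$$\operatorname{Sh}(T)\le c\,\eta^{-3}AL\sqrt{T\log(NT)}+(1+\eta)\,T\phi(\mathbb EC/T).$$

(iii) Conversely, suppose that for each $n\le T$ some algorithm has $\operatorname{Sh}(n)\le A\sqrt n+n\phi(\mathbb EC/n)$ against every adversary. Then the problem is $(A,\phi)$-tolerant.

The corruption term in (ii) contains no factor of $\log N$ or $\log T$.

**Proof overview.** By minimax duality, it suffices to satisfy (3) against a distribution over experts and environments. The learner responds by applying Lemma 2 to the mean environment and updating by Bayes' rule. Convexity of the distance shows that a rare large attack costs the adversary at least as much as its average. The logarithms in (3) then telescope. Appendix B gives the details.

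**Theorem 2 (Regret and resource control).** Suppose the priced problem satisfies Condition 1 with $\psi(\epsilon)=\gamma\epsilon$. Then
$$\operatorname{Reg}(T)\le c(1+Z)\Big(\alpha L\sqrt{T\log(NT)}+\sqrt{T\log(m+1)}+\gamma\Big)+(2\gamma+1)\,\mathbb EC_Z.$$
On every realization, observed consumption is at most $B$, and clean consumption exceeds each budget by at most $C_Z/Z$.

By Lemma 1, linear tolerance of the priced problem is enough for this theorem.

### 4.3 Concrete Rates

**Corollary 1.** The following bounds hold without knowledge of the corruption.

(i) **Finitely many actions.** With $K$ actions,
$$\operatorname{Reg}(T)=\widetilde O\big((1+Z)\sqrt{KT\log N}\big)+O(\mathbb EC_Z).$$
For the $s$-sparse model of Wang et al. (2026), this is $\widetilde O((1+Z)K\sqrt{msT})+O(\mathbb EC_Z)$ for every context distribution. The ambient dimension enters only logarithmically.

(ii) **Bounded decision–estimation coefficient.** Let $D\ge1$. Suppose that for every priced context, $\bar f\in[0,1]^\Pi$, and $\mu\in[4,4\sqrt{DT}]$, some $q$ satisfies
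$$v_h-f_h(q)\le D/\mu+\mu\,\mathbb E_q(f_h-\bar f)^2\qquad\text{for all }h.\tag{4}$$
Then $\operatorname{Reg}(T)=\widetilde O((1+Z)\sqrt{DT\log N})+O(\sqrt D\,\mathbb EC_Z)$.

(iii) **Any learnable convex class.** Let $\mathcal F\subset[1/4,3/4]^\Pi$ be a compact convex class of Bernoulli bandits, without contexts or budgets. Suppose its clean minimax regret is at most $A\sqrt n$ for all $n\le T$, where $A\ge1$. Then clean regret under corruption is $\widetilde O(A\sqrt{T\log|\Pi|})+O(A\,\mathbb EC)$.

**Comparison of rates.** Part (i) removes the design and trajectory conditions of Wang et al. (2026), at the cost of computational efficiency. That case can also be derived from Exp4 with resource prices, so it serves mainly as a check on the general theorem.

Inequality (4) holds with $D=\widetilde O(d)$ when the priced class has eluder dimension $d$ at scale $1/T$ (Foster et al. 2021, Foster and Rakhlin 2023). The coefficient $\sqrt d$ cannot be improved beyond logarithms, even for linear bandits (Lattimore et al. 2020, Liu et al. 2024).

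Part (iii) assumes no robustness at all. For example, take Lipschitz concave rewards on a convex body in $\mathbb R^d$, restricted to a fine net. The clean bound of Bubeck et al. (2021) then gives $\operatorname{poly}(d,\log T)(\sqrt T+C)$, although the corrupted rewards need not be concave.

## 5 Model-Free Reinforcement Learning

For full models, Theorem 1 pays for the number of transition models. We now reach the optimal corruption order using only a class of value functions. This section has no resource constraints.

### 5.1 Setting and Guarantee

We use the model of Wei et al. (2022), with a fixed initial state $s_1$. Episodes have $H$ steps and rewards in $[0,1/H]$. Before episode $t$, an adaptive adversary replaces the clean Bellman operator $\mathcal T$ by $\mathcal T_t$. The cost is
$$c_t=H\sup_{s,a}\ \sup_{W:\,\mathcal S\to[0,1]}\big|(\mathcal TW-\mathcal T_tW)(s,a)\big|.$$
Let $C_t=\sum_{t'\le t}c_{t'}$ and $C=C_T$. Regret is $\sum_t(V^\star-V^{\pi_t})$, in clean values.

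A finite class $\mathcal F$ of $[0,1]$-valued functions $f=(f_1,\dots,f_H)$ contains the clean optimal action-value function $Q^\star$. Set $f_{H+1}=0$, let $\pi_f$ be the greedy policy, and let $V_f=\max_af_1(s_1,a)$. The step-$l$ residual is
$$\delta_{f,l}=f_l(s_l,a_l)-r_l-\max_af_{l+1}(s_{l+1},a).$$
Write $\mathcal E_l(f,g)$ for its clean mean under $\pi_g$. The Bellman equation and telescoping give
$$\mathcal E_l(Q^\star,g)=0,\qquad V_f-V^{\pi_f}=\sum_l\mathcal E_l(f,f).\tag{5}$$

Let $d\ge1$ bound the Bellman–eluder dimension at scale $1/\sqrt T$, taken over the distributions induced by greedy policies (Jin et al. 2021). We use only the following consequence of the definition. For any step $l$ and any $\epsilon\ge1/\sqrt T$, no sequence $f^1,\dots,f^{d+1}$ in $\mathcal F$ satisfies
$$|\mathcal E_l(f^i,f^i)|>\epsilon\quad\text{and}\quad\sum_{i'<i}\mathcal E_l(f^i,f^{i'})^2\le\epsilon^2\qquad\text{for all }i.\tag{6}$$

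**Theorem 3 (Additive corruption under realizability).** There is an algorithm that does not know $C$ and, with probability at least $1-\delta$, has regret
$$\widetilde O\big(dH^{3/2}\log|\mathcal F|\,\sqrt T+H\sqrt d\,C\big).$$
The hidden factors are polylogarithmic in $d,H,T$, and $1/\delta$.

The linear bandit lower bound cited above shows that $\sqrt d$ is optimal up to logarithms, already for $H=1$.

### 5.2 Reaching a Target Value

The main subroutine has a horizon $n\le T$ and tries to earn a target value $v$. Let $L'=\lceil\log_2T\rceil+1$. Appendix C fixes integers $k=\widetilde O(dH)$ and $\ell=\widetilde O(\log|\mathcal F|)$. Let $J$ be the largest integer with $4^J\le\max\{1,n/(k\ell^2)\}$.

**Algorithm 2.** Give weight one to each $f$ with $V_f\ge v$. In each *iteration*, draw $f^1,\dots,f^k$ independently in proportion to the weights, and set $I=[k]$. Then run *stages* $j=0,\dots,J$:

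1. Play $n_j=k\ell4^j$ episodes. Episode $t$ uses $\pi_{f^{i_t}}$ for a fresh uniform $i_t\in I$. For all $f$, $l$, and $i\in I$, compute
$$\widehat{\mathcal E}_l(f,i)=\frac{|I|}{n_j}\sum_{t\text{ in the stage}}\mathbf 1\{i_t=i\}\,\delta_{f,l}^{(t)}.$$
2. Flag each $i\in I$ with $\max_l|\widehat{\mathcal E}_l(f^i,i)|>6\sqrt d\,2^{-j}$.
3. If fewer than $k/L'$ indices are flagged, remove them from $I$ and continue.
4. Otherwise *update* and end the iteration. The update multiplies by $1-2^{j-J-1}$ the weight of every $f$ with $\max_{l,\,i\in I}|\widehat{\mathcal E}_l(f,i)|>2\cdot2^{-j}$.

**Lemma 4 (Target guarantee).** If $v\le V^\star$, then with probability at least $1-\delta$, for all $t\le n$,
$$\sum_{t'\le t}(v-V^{\pi_{t'}})\le\widetilde O\big(dH^{3/2}\log|\mathcal F|\,\sqrt n+H\sqrt d\,C_t\big).$$

**Proof overview.** Because policies are interleaved at random, the adversary must attack a whole stage to bias one estimate. If it does not, an update penalizes a large share of the weight and spares $Q^\star$. The size of an update is proportional both to the regret of its stage and to the cost of corrupting that stage. The ratio of these two costs is of order $H\sqrt d$. Theorem 3 then follows by a binary search over $v$ and the reduction of Wei et al. (2022).

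## 6 Limits of the Equivalence

**Theorem 4 (A bound on the class size is needed).** Let $T$ be sufficiently large, and let $M$ be even with $8\log T\le M\le T$. There is a class of full models that is tolerant with $A=1$ and $\phi(\epsilon)=2\epsilon$, and has the following property. For every algorithm, some hypothesis and some oblivious adversary give
$$\mathbb EC\le c\,\frac TM\log^2T,\qquad\operatorname{Sh}(T)\ge\frac T{2\sqrt M}.$$
The same lower bound holds for clean regret.

For $M\approx\sqrt T$, corruption $\widetilde O(\sqrt T)$ forces regret $\Omega(T^{3/4})$. In the construction, the learner follows a long chain of clues that it cannot check. Isolated errors are harmless, but two consecutive errors ruin the chain.

**Remark 1 (Computation).** Suppose one-way functions exist. Then the random lists in Appendix D can be generated by a pseudorandom function with a key of length $T^{0.1}$ (Goldreich et al. 1986, Håstad et al. 1999). This gives $\log N=O(T^{0.1})$, so for $M\approx\sqrt T$, Theorem 1 yields regret $\widetilde O(T^{0.55})$. The whole experiment runs in polynomial time given access to the lists. Hence every polynomial-time learner still has regret $\Omega(T^{3/4})$, although the tolerant algorithm is efficient.

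## 7 Conclusion and Limitations

For classes of bounded size, unknown adaptive corruption costs what known stationary misspecification costs. Resource prices carry the upper bound to knapsack constraints without coverage conditions. The optimal order of corruption dependence is also attainable in model-free reinforcement learning.

Both algorithms enumerate their hypothesis classes, and Algorithm 1 also solves a large game on each round. Remark 1 rules out a general efficient version, but not efficient algorithms for particular classes. We do not show that the factor $\sqrt{\log N}$ or the clean term of Theorem 3 is optimal. Theorem 1 gives the corruption coefficient exactly only for shortfall without budgets; Theorem 2 preserves it up to a constant.

## Appendix A Proofs of the Detection Lemmas

For two laws with squared Hellinger distance $z=1-\sum\sqrt{pp'}$, total variation is at most $\sqrt{2z}$ and KL divergence is at least $z$.

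### A.1 Proof of Lemma 1

Fix the context, $\bar P$, and $\Delta$, and let $\bar\pi$ maximize $f_{\bar P}$. Define $\epsilon$ by $(1+\eta)\phi(\epsilon)=\Delta$. Then
$$\epsilon\le\Delta,\qquad\Delta-\phi(\epsilon)\ge\eta\Delta/2.\tag{7}$$
Put $n=\lceil(8A/(\eta\Delta))^2\rceil$ and $U=n(\Delta+\epsilon)$. Since $\Delta\ge\alpha/\sqrt T$,
$$n\le128A^2/(\eta\Delta)^2\le T,\qquad\sqrt n\le A\sqrt n\le\eta\Delta n/8.$$

**The design.** Take the tolerant algorithm for $(\epsilon,n)$. Let $\tau$ be the first time $t$ at which
$$\sum_{s\le t}\big(\bar v+\Delta+\epsilon-f_{\bar P}(\pi_s)\big)\ge U.$$
Every term is at least $\Delta+\epsilon$, so $\tau\le n$. Let $q$ give each $\pi$ the mass $n^{-1}\mathbb E_{\bar P}\sum_{s\le\tau}\mathbf 1\{\pi_s=\pi\}$, and put the remaining mass on $\bar\pi$. Then
$$\bar v-f_{\bar P}(q)\le(U+1)/n\le3\Delta.$$

**Separation under $P$.** Let $v_h\ge\bar v+\Delta$ and $\operatorname{dist}_h(P)\le\epsilon$. Define
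$$X=\sum_{s\le n}\big(v_h+\epsilon-f_P(\pi_s)\big).$$
Its terms are nonnegative by (1). Tolerance and (7) give $\mathbb E_PX\le U-3\eta\Delta n/8$. Since $U\le2\Delta n$, Markov's inequality gives
$$\Pr_P\big(X\le U-\eta\Delta n/8\big)\ge\frac{\eta\Delta n/4}{U}\ge\theta,\qquad\theta:=\eta/8.$$
On this event,
$$\sum_{s\le\tau}\big(f_P(\pi_s)-f_{\bar P}(\pi_s)\big)\ge U-X\ge\sqrt n.$$
Let $z_s$ be the squared Hellinger distance between $P(\cdot\mid\pi_s)$ and $\bar P(\cdot\mid\pi_s)$. Each summand is at most $\sqrt{2z_s}$, so Cauchy–Schwarz gives $\sum_{s\le\tau}z_s\ge1/2$.

Let $\sigma$ be the first time at which $\sum_{s\le\sigma}z_s\ge\theta^2/8$, or infinity if there is none. We have shown that $\Pr_P(\sigma\le\tau)\ge\theta$.

**Transfer to $\bar P$.** Cut the transcript after $\pi_\sigma$ is chosen and before $o_\sigma$ is seen; keep all of it if $\sigma=\infty$. The cut transcript determines whether $\sigma\le\tau$.

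The Hellinger affinity of its laws under $P$ and $\bar P$ is the expectation of $\prod_{s<\sigma}(1-z_s)$, for the process whose observations have laws proportional to $\sqrt{P\bar P}$. That product is always at least $1-\theta^2/8$. The two laws are therefore within total variation $\theta/2$, and $\Pr_{\bar P}(\sigma\le\tau)\ge\theta/2$. Hence
$$I_q(P,\bar P)\ge\frac1n\mathbb E_{\bar P}\sum_{s\le\tau}z_s\ge\frac{\theta^3}{16n}\ge\frac{\eta^5\Delta^2}{2^{20}A^2}.\qquad\square$$

### A.2 Proof of Lemma 2

Consider the scales $\Delta_j=(1+\eta)^j\Delta_0\le1$ for $j\ge0$. There are at most $L/\eta$ of them. Let $q_j$ be the design of Condition 1 at scale $\Delta_j$, and give it weight $\omega_j=\eta\Delta_0/(2\Delta_j)$. The weights sum to at most one. Let $p$ be this mixture, with the remaining mass on $\bar\pi$.

Write $I=I_p(P,\bar P)$ and split
$$v_h-f_P(p)=[v_h-\bar v]+[\bar v-f_{\bar P}(p)]+[f_{\bar P}(p)-f_P(p)].$$
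The second bracket is at most $\sum_j3\omega_j\Delta_j\le\frac32L\Delta_0$. The third is at most $\sqrt{2I}\le\Delta_0+I/(2\Delta_0)$.

The first bracket is either below $\Delta_0$ or in some interval $[\Delta_j,(1+\eta)\Delta_j]$. In the latter case there are two possibilities.

- If $\psi(\operatorname{dist}_h(P))>\Delta_j$, the bracket is at most $(1+\eta)\psi(\operatorname{dist}_h(P))$.
- Otherwise $I\ge\omega_j\Delta_j^2/\alpha^2=\eta\Delta_0\Delta_j/(2\alpha^2)$. The bracket is then at most $2\Delta_j\le4\alpha^2I/(\eta\Delta_0)$.

Adding the three bounds proves (2). $\square$

## Appendix B Proof of the Unknown-Corruption Guarantees

### B.1 Proof of Lemma 3

Consider a zero-sum game whose payoff is the left side of (3) minus $g_i(\operatorname{dist}_h(P))$. The maximizer chooses a probability measure $\nu$ on the compact set of pairs $(e,P)$. The minimizer chooses a finitely supported distribution on pairs $(\pi,u)$.

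The payoff is bilinear and weakly continuous in $\nu$. By Fan's (1953) minimax theorem, it suffices to bound the minimizer's best response to each $\nu$.

Fix $\nu$, and let $\bar P=\mathbb E_\nu P$ and $P_e=\mathbb E_\nu[P\mid e]$. Draw $\pi$ from the design $p$ of Lemma 2 for $\bar P$. For small $\zeta>0$, use the smoothed posterior
$$u(e\mid o)=(1-\zeta)\frac{\nu(e)P_e(o\mid\pi)}{\bar P(o\mid\pi)}+\zeta w_t(e),$$
with $u(\cdot\mid o)=w_t$ when the denominator vanishes. The expected logarithm in (3) is at least
$$\log(1-\zeta)+\sum_e\nu(e)\log\frac{\nu(e)}{w_t(e)}+\sum_e\nu(e)\,\mathbb E_{\pi\sim p}\mathrm{KL}\big(P_e(\cdot\mid\pi)\,\|\,\bar P(\cdot\mid\pi)\big).$$
The first sum is nonnegative, and the second is at least $\sum_e\nu(e)I_p(P_e,\bar P)$.

The line $g_i$ is nondecreasing and the distance is convex, so
$$\mathbb E_\nu\big[g_i(\operatorname{dist}_h(P))\mid e\big]\ge g_i(\operatorname{dist}_h(P_e))\ge(1+\eta)\psi(\operatorname{dist}_h(P_e)).$$
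Apply (2) to each $(h,P_e)$ and average over $e$. The payoff is at most $4L\Delta_0-\beta\log(1-\zeta)$.

The value of the game is thus at most $4L\Delta_0$, and (3) is strictly feasible. Because of this slack, the solution can be taken from a fixed countable list of rational strategies, which makes the choice measurable. $\square$

### B.2 Proof of Theorem 1

Let $\tau\le T$ be a stopping time. Apply (3) with $e=(h^\star,i)$ and $P=P_t$. This is valid because $P_t$ is fixed before $(\pi_t,u_t)$ is drawn. The logarithms telescope:
$$\sum_{t\le\tau}\log\frac{w_{t+1}(e)}{w_t(e)}\le\log(NT).$$
Since $g_i$ is affine and nonnegative on $[0,\infty)$, the shortfall through $\tau$ is at most
$$5L\Delta_0T+\beta\log(NT)+Tg_i(\mathbb EC/T).$$

Put $y=(1+\eta)\psi(\mathbb EC/T)$. If $y>1$, part (i) is trivial. Otherwise take $i=\max\{1,\lceil Ty\rceil\}$. The point $\mathbb EC/T$ lies weakly to the left of the point of support, so $g_i(\mathbb EC/T)\le i/T\le y+1/T$. Substituting $\Delta_0$ and $\beta$ proves (i).

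For (ii), apply Lemma 1 and part (i) with $\eta/3$, and use $(1+\eta/3)^2\le1+\eta$.

For (iii), a fixed environment within distance $\epsilon$ is an adversary with $C\le\epsilon n$. $\square$

### B.3 Proof of Theorem 2

The stopping rule keeps observed consumption within $B$. Clean and observed consumption differ by at most $\sum_t\|c_t^b(a_t)\|_\infty\le C_Z/Z$.

Let $\tau$ be the number of rounds before stopping. Let $P_t$ be the law of the rounded priced payoff, given the full past and $x_t$. Clean noise has conditional mean zero, so the priced problem has
$$\mathbb EC\le1+\mathbb EC_Z/(1+Z).$$

The price $\lambda_t$ and the event $\{t\le\tau\}$ are determined before $x_t$. Comparison with the benchmark policy gives
$$\mathbb E_{x_t}\max_a\big[r^0(a,x_t)-Z\lambda_t^\top b^0(a,x_t)\big]\ge V/T-Z\lambda_t^\top B/T.$$
Write $\operatorname{Sh}$ for the priced shortfall through $\tau$. Then
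$$\mathbb E\sum_{t\le\tau}r_t\ge\mathbb E\Big[\frac{\tau V}T+Z\sum_{t\le\tau}\lambda_t^\top(b_t-B/T)\Big]-(1+Z)(\operatorname{Sh}+1).$$

The exponential weights bound gives
$$\sum_{t\le\tau}\lambda_t^\top(b_t-B/T)\ge\max_i\Big[\sum_{t\le\tau}(b_{t,i}-B_i/T)\Big]_+-2\sqrt{T\log(m+1)}.$$
If $\tau<T$, some resource $i$ has observed use above $B_i-1$. The maximum is then at least $B_i(1-\tau/T)-1$. Since $ZB_i\ge V$, in all cases
$$\mathbb E\sum_{t\le\tau}r_t\ge V-Z-2Z\sqrt{T\log(m+1)}-(1+Z)(\operatorname{Sh}+1).$$
Replacing observed rewards by clean means costs at most $\mathbb EC_Z$. Theorem 1(i) with $\eta=1$ completes the proof. $\square$

### B.4 Proof of Corollary 1

**(i)** An environment within distance $\epsilon$ has an action of mean at least $v_h-\epsilon$. A minimax bandit algorithm has regret $O(\sqrt{Kn})$ (Audibert and Bubeck 2009). The priced problem is therefore tolerant with $A=O(\sqrt K)$ and $\phi(\epsilon)=\epsilon$. Apply Lemma 1 and Theorem 2.

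The sparse model has $K(m+1)$ coefficient vectors in $\mathbb R^d$. Each is $s$-sparse with norm at most $R$, and contexts lie in the unit ball. Covering each vector to accuracy $1/T$ and clipping predictions gives $\log N=O(Kms\log(d(1+R)T))$.

**(ii)** Take $\bar f=f_{\bar P}$ and $\mu=4D/\Delta$, and let $q$ satisfy (4). Put $\rho=\bar v-\bar f(q)$ and $z_h=\|f_h-\bar f\|_{L_2(q)}$. If $v_h\ge\bar v+\Delta$, then
$$\Delta+\rho\le\Delta/4+\mu z_h^2+z_h\le\Delta/2+2\mu z_h^2.$$
Hence $z_h^2\ge(\Delta+\rho)/(4\mu)$.

Let $q'$ put weight $\Delta/(\Delta+\rho)$ on $q$ and the rest on $\bar\pi$. Its cost is at most $\Delta$, and $\|f_h-\bar f\|_{L_2(q')}\ge\Delta/(4\sqrt D)$. If $\operatorname{dist}_h(P)\le\Delta/(8\sqrt D)$, the triangle inequality gives
$$I_{q'}(P,\bar P)\ge\tfrac12\|f_P-\bar f\|^2_{L_2(q')}\ge\Delta^2/(128D).$$
So Condition 1 holds with $\alpha=12\sqrt D$ and $\psi(\epsilon)=8\sqrt D\,\epsilon$. Apply Theorem 2.

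**(iii)** For $a\in\Pi$ and $i\in[T]$, consider the set of $f\in\mathcal F$ with $f(a)=\max f\in[(i-1)/T,i/T]$. These sets are compact and convex. Take the nonempty ones as hypotheses, with value $i/T$ and with sup-norm distance to the set. Then $N\le|\Pi|T$, and at distance zero the clean algorithm has shortfall at most $2A\sqrt n$.

The proof of Lemma 1 applies with $\epsilon=0$ and $\eta=1$, since (7) still holds. It gives a design of cost at most $3\Delta$ with $\sqrt{I_q(P_0,\bar P)}\ge\Delta/\alpha_0$, where $\alpha_0=2^{11}A$. This holds for every $P_0$ in a hypothesis of value at least $\bar v+\Delta$.

The means of $P_0$ lie in $[1/4,3/4]$, so $\|f_P-f_{P_0}\|_\infty\le\epsilon$ implies $\sqrt{I_q(P,P_0)}\le2\epsilon$. By the triangle inequality, Condition 1 holds with $\alpha=2\alpha_0$ and $\psi(\epsilon)=4\alpha_0\epsilon$.

Apply Theorem 1(i). The distance to the true hypothesis is at most the corruption of the true mean, and clean regret exceeds shortfall by at most the expected total corruption. $\square$

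## Appendix C Proof of the Model-Free Guarantee

Applying the definition of $c_t$ to $W$ and $1-W$ shows that each mean reward moves by at most $c_t/H$. It also shows that each transition law moves by at most $c_t/H$ in total variation. Thus, under any policy, the mean of each residual and of the return moves by at most $4c_t$.

### C.1 Proof of Lemma 4

If $n<k\ell^2$, then $n\le\ell\sqrt{kn}$ and the claim is trivial. Assume otherwise.

**Estimation event.** For a stage, let $\bar c$ be the average of $4c_t$ over its episodes. The terms $|I|\mathbf 1\{i_t=i\}\delta_{f,l}^{(t)}$ are bounded by $2k$. Their conditional second moments are at most $4k$, and their conditional means are within $4c_t$ of $\mathcal E_l(f,f^i)$. Freedman's inequality gives
$$|\widehat{\mathcal E}_l(f,i)-\mathcal E_l(f,f^i)|\le2^{-j}+\bar c,\tag{8}$$
except with probability $2e^{-\ell/11}$. Take $\ell=\lceil11\log(4|\mathcal F|HkT/\delta)\rceil$. Then (8) holds for all estimates in all completed stages, with probability at least $1-\delta/2$.

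**Sampling event.** Say that $g$ *exposes* $f$ at level $j$ if $\max_l|\mathcal E_l(f,g)|>4\cdot2^{-j}$. For $I_0\subset[k]$, let $E_j(I_0)$ be the set of functions exposed by some $f^i$ with $i\in I_0$. We require the following in every iteration, for all $j$ and all $|I_0|\le dH$:
$$\#\{i:f^i\in E_j(I_0)\}\ge k/L'\ \Longrightarrow\ E_j(I_0)\text{ has at least }1/(8L')\text{ of the weight.}\tag{9}$$

Suppose $k\ge2dHL'$, and condition on the samples indexed by $I_0$. A failure of (9) needs at least $k/(2L')$ of the other samples to fall in a set of probability below $1/(8L')$. By Chernoff's bound, this has probability at most $(e/4)^{k/(2L')}$. The total failure probability is at most
$$TL'(k+1)^{dH}(e/4)^{k/(2L')},$$
which is below $\delta/2$ for some $k=\widetilde O(dH)$. We now assume (8) and (9).

**Progress.** Call stage $j$ *clean* if $\bar c\le2^{-j}$. In a clean stage, all estimation errors are at most $2\cdot2^{-j}$. An update in that stage therefore spares $Q^\star$ and penalizes every function exposed by an active sample.

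Each flagged index in a clean stage has a witness step $l$ with $|\mathcal E_l(f^i,f^i)|>4\sqrt d\,2^{-j}$. Scan the flagged indices, keeping $i$ if no previously kept sample exposes $f^i$. Any $d+1$ kept samples with the same witness step would satisfy (6) with $\epsilon=4\sqrt d\,2^{-j}$. So at most $dH$ samples are kept.

Every flagged sample is exposed by a kept one, since kept samples expose themselves. By (9), the update penalizes at least $1/(8L')$ of the weight.

Let $S_1$ and $S_2$ be the sums of $2^j$ over updates up to time $t$, in clean and other stages respectively. A stage that is not clean has $4\sum c_{t'}>n_j2^{-j}=k\ell2^j$, so
$$S_2\le4C_t/(k\ell).$$
Since $v\le V^\star$, the function $Q^\star$ starts with weight one. Comparing its weight with the total gives
$$\exp(-2^{-J}S_2)\le|\mathcal F|\exp\big(-2^{-J}S_1/(16L')\big).$$
Hence $S_1\le16L'(2^J\log|\mathcal F|+S_2)$.

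**Cost.** A sample played in stage $j\ge1$ was not flagged in stage $j-1$. By (5) and (8),
$$v-V^{\pi_{f^i}}\le14H\sqrt d\,2^{-j}+H\bar c_{j-1},$$
where $\bar c_{j-1}$ belongs to the preceding stage. For $j=0$, the first term alone is a valid bound. Since $n_j=4n_{j-1}$, the second terms total at most $16HC_t$.

The first terms contribute at most $28H\sqrt d\,k\ell2^j$ to an iteration whose last stage is $j$. At most $n/(k\ell4^J)$ iterations finish without an update, and at most one is unfinished. The total cost is thus at most
$$28H\sqrt d\,\big[k\ell(S_1+S_2+2^J)+n2^{-J}\big]+16HC_t.$$
Finally, $\log|\mathcal F|\le\ell$, $k\ell^22^J\le\ell\sqrt{kn}$, and $n2^{-J}\le2\ell\sqrt{kn}$. The total is $O\big(L'H\sqrt d\,(\ell\sqrt{kn}+C_t)\big)$. $\square$

### C.2 Proof of Theorem 3

**A known budget.** Fix a horizon $n$ and a budget $\theta$, and consider times with $C_t\le\theta$. Lemma 4, Azuma's inequality, and a union bound give a number
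$$G=\widetilde O\big(dH^{3/2}\log|\mathcal F|\sqrt n+H\sqrt d\,\theta\big),\qquad G\ge1.$$
With high probability, two bounds hold on every prefix of every run below. The sum in Lemma 4 is at most $G$ if $v\le V^\star$. Also, total observed return is within $G$ of total clean value.

Maintain an interval containing $V^\star$, initially $[0,1]$, with midpoint $v$ and width $w$. Run Algorithm 2 with target $v$ for $\lceil12G/w\rceil$ episodes. Abort if no function has $V_f\ge v$, or as soon as $\sum(v-\text{observed return})>2G$.

- An abort proves $V^\star<v$.
- Completion proves $V^\star\ge v-w/4$.

Either outcome reduces the width to at most $3w/4$. Each run has regret at most $\lceil12G/w\rceil w/2+3G+1\le11G$.

After $O(\log n)$ runs, $w\le1/n$. Use the lower endpoint as the target for the remaining episodes, at cost at most $G+1$. The total regret is $\widetilde O(G)$. Restarting with doubling horizons gives the same order, with $t$ in place of $n$, at every time $t$ with $C_t\le\theta$.

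**An unknown budget.** We use the COBE reduction of Wei et al. (2022, Section 3). Its input is an algorithm that, given $(T,\delta,\theta)$, has realized regret at most $\sqrt{\beta_1t}+\beta_2\theta+\beta_3$ at every $t\le T$ with $C_t\le\theta$, with probability at least $1-\delta$. Without knowing $C$, COBE then has regret
$$\widetilde O\big(\sqrt{\beta_1T}+\beta_2(C+H)+\beta_3\big)$$
with probability $1-\widetilde O(\delta)$.

Realized and clean regret differ by $\widetilde O(\sqrt t+\theta)$. Our algorithm therefore qualifies with $\sqrt{\beta_1}=\widetilde O(dH^{3/2}\log|\mathcal F|)$, $\beta_2=\widetilde O(H\sqrt d)$, and $\beta_3=1$. The term $\beta_2H$ is absorbed when $H\le T$, and the theorem is trivial otherwise. Rescaling $\delta$ completes the proof. $\square$

## Appendix D Proof of Theorem 4

**The class.** Decisions are the nodes of a complete $T^8$-ary tree of depth $M$. A hypothesis gives each internal node a list of $T^4$ children, with repetitions allowed. An edge is *valid* if the child is on its parent's list. A leaf is *good* if its path has no two consecutive invalid edges.

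An internal node pays zero and returns the entry at a uniform position of its list. A good leaf pays $M^{-1/2}$, and other leaves pay zero. Thus $v_h=M^{-1/2}$.

**Tolerance.** Follow the returned children from the root, then repeat the leaf reached. The descent costs $\min\{n,M\}/\sqrt M\le\sqrt n$.

At distance $\epsilon$, each returned edge is invalid with conditional probability at most $\epsilon$. The leaf is therefore bad with probability at most $\min\{1,M\epsilon^2\}\le\sqrt M\epsilon$, which costs at most $\epsilon n$. Perturbed payoffs cost at most another $\epsilon n$.

**The adversary.** For $0\le j\le\lceil\log_2T\rceil$ and $i\ge0$, select the time window $(i2^j,(i+2)2^j]$ independently with probability $8\log T/M$. Let $S$ be the set of rounds in selected windows. On these rounds, internal nodes return a uniformly random child. Each round lies in at most two windows per level, so
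$$\mathbb EC\le\mathbb E|S|\le c(T/M)\log^2T.$$

**A coupling.** Draw all list entries independently and uniformly. Draw in advance the list position used on each round. These positions are distinct except with probability $T^{-2}$; condition on distinct positions.

The process can then be generated as follows. First run the learner against independent uniform replies and zero payoffs; call this the *ideal run*. Next, write each reply from a round outside $S$ into the corresponding list position. Finally, fill all other positions independently.

The real run agrees with the ideal run until a good leaf is played. The ideal run is independent of $S$ and of the filler entries. Except with probability $O(T^{-2})$, it has two further properties:

- No reply names a child that was named earlier or that lies on the path of an earlier decision.
- No edge on the path of a played leaf matches a filler entry.

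Then an edge on a played leaf's path is valid only if it was a reply on a round outside $S$. Each such edge is a reply at most once. Reply times increase along the path, because querying a deeper node uses all the edges above it.

**Every played leaf is bad.** Fix a leaf played in the ideal run, and split its path into $M/2$ consecutive pairs of edges. If some pair contains no reply, the leaf is bad. Otherwise, each pair defines the smallest time interval containing its reply times. These $M/2$ intervals are disjoint, and the leaf is bad if any of them lies in $S$.

Consider an interval whose number of rounds is in $(2^{j-1},2^j]$ and which starts in $(i2^j,(i+1)2^j]$. It is contained in the window with indices $(i,j)$, and we assign it to that window. Each window receives at most two intervals, so at least $M/4$ distinct windows are assigned.

None of these windows is selected with probability at most $e^{-2\log T}=T^{-2}$. A union bound over played leaves shows that, with probability $1-O(1/T)\ge1/2$, the learner never plays a good leaf.

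On that event it earns nothing, and on no round can it earn more than $M^{-1/2}$. Expected shortfall and expected clean regret are therefore at least $T/(2\sqrt M)$. Averaging over the lists gives a fixed hypothesis with this property. $\square$
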